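\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=2cm]{geometry}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\sdp}{\mathrm{sdp}}
\newcommand{\sos}{\mathrm{sos}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}

\title{Sum-of-squares lower bounds for every short-seed extractor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The error of a randomness extractor is the value of a bilinear program. Berta, Fawzi and Scholz introduced a hierarchy of semidefinite relaxations of this program to certify security against quantum adversaries, and asked whether its first level can have a large gap. We prove a lower bound on the required level that applies to every function. For a source of length $n$ and min-entropy $k$, seed length $d$ and output length $m$, level $\ell$ has value at least $1-\eps$ whenever $\min\{m,n-k\}\geq C\ell(d+\log(\ell/\eps))$, where $C$ is an absolute constant. The same holds for the commutative sum-of-squares hierarchy of the Boolean version of the program. Conversely, we give quantum-proof certificates for explicit extractors that match this trade-off up to a factor $O(\log^2n)$, for suitable ranges of seed lengths and outputs up to a small constant fraction of $k$. For a family of high-entropy extractors they match it up to a constant. In particular, every fixed level has value $1-2^{-\Omega(n)}$ on an explicit extractor whose quantum error is $2^{-\Omega(n)}$.
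\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting}

A randomness extractor turns a weak random source into nearly uniform bits with the help of a random seed. Proving that a given function does this, especially against an adversary with quantum side information, usually takes an argument tailored to the function. It would be useful to have one general method of certification.

To be specific, let $\Ext=\{f_s:\{0,1\}^n\to\{0,1\}^m\}_{s\in[D]}$ with $D=2^d$. Its error as a strong extractor for sources of min-entropy $k$ is
\begin{align}\label{eq:program}
\begin{aligned}
\Err(\Ext,k):=\;&\underset{(z,y)}{\text{maximize}}
&&\frac1D\sum_{x,s,j}\big[\delta_{f_s(x)=j}-2^{-m}\big]z_xy_{s,j}\\
&\text{subject to}
&&0\leq z_x\leq2^{-k},\quad\sum_xz_x=1,\quad0\leq y_{s,j}\leq1\,.
\end{aligned}
\end{align}
Here $z$ is the source and $y$ is a statistical test. Throughout, $k\leq n$ is an integer, $0<\eps\leq1/2$, and logarithms are binary. Allowing operator-valued variables gives the quantum error $\Err^*(\Ext,k)$. Berta, Fawzi and Scholz (BFS)~\cite{BFS16} constructed semidefinite programs whose values $\Err^{\sdp_\ell}(\Ext,k)$ decrease to $\Err^*(\Ext,k)$ as the level $\ell$ grows. For the classical error one can use the sum-of-squares hierarchy of Lasserre and Parrilo~\cite{Las01,Par03}.

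The interesting case is that of a short seed. Eigenvalue arguments need $d$ to be roughly $\min\{m,n-k\}$ or larger~\cite{BFSS14}, whereas good extractors have $d=O(\log n)$. This is why extractors give graphs that beat the eigenvalue bound~\cite{WZ99}. An earlier relaxation of~\eqref{eq:program} has a large gap~\cite[Theorem 8]{BFS15}. The argument for this does not apply to the BFS hierarchy, and whether even its first level can be far from $\Err^*$ was left open in~\cite[Section 3.3]{BFS16}. The broader question is at which level these hierarchies start to certify short seeds.

\subsection{Results}

Our main result (Theorem~\ref{thm:main}) is that there is an absolute constant $C$ such that, for \emph{every} family $\Ext$,
\begin{align}\label{eq:intro}
\min\{m,n-k\}\geq C\ell\big(d+\log(\ell/\eps)\big)\quad\Longrightarrow\quad\Err^{\sdp_\ell}(\Ext,k)\geq1-\eps\,.
\end{align}
Thus, apart from the logarithmic term, level $\ell$ can shorten the seed required by the eigenvalue bound by at most a factor $O(\ell)$, however the extractor is designed. We prove~\eqref{eq:intro} for the stronger commutative hierarchy with Boolean variables, so it also restricts certificates of classical security. A version for condensers follows from the same proof.

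Our second result shows that the trade-off is nearly attained (Theorem~\ref{thm:upper}). Let $h\geq\log(6n/\eps)$ and $k\geq C(m+h)$. Then there is an explicit extractor with seed length $O(h\log^2(n/h))$ for which the BFS hierarchy certifies error $\eps$ at level $O(1+\min\{m,n-k\}/h)$. For example, let $k=n/2$ and let $m$ be a small constant fraction of $n$. For $\ell$ between a large constant and a small multiple of $n/\log n$, the shortest seed for which level $\ell$ can certify error $1/4$ satisfies
\begin{align}
\Omega(n/\ell)\leq d\leq O\big(n\log^2(\ell)/\ell\big)\,.
\end{align}
The two results together answer the question of~\cite{BFS16}: every fixed level has a gap of $2^{-\Omega(n)}$ versus $1-2^{-\Omega(n)}$ on explicit instances (Corollary~\ref{cor:gap}).

The closest earlier work on higher levels is by Chen~\cite{Chen16}, who proved Lasserre gaps for dispersers and bipartite expanders on randomly generated instances. Strong lower bounds are also known for random constraint satisfaction problems~\cite{KMOW17} and for explicit systems built from high-dimensional expanders~\cite{DFHT21,HL22}, and suitable degree-two solutions can be lifted to degree four~\cite{MRX20}. Some of these results reach much higher levels than ours, but they rely on randomness or on structural properties of the instance. The hypothesis of~\eqref{eq:intro} involves only the parameters.

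Our proof starts from a truncated likelihood ratio, as in pseudo-calibration~\cite{BHKKMP19}. The new ingredient is a small probability of very large values, which we call spikes. They dominate the terms that would otherwise have to be controlled using the structure of the instance.

\subsection{Organization of the Paper}

Section~\ref{sec:hierarchies} recalls the hierarchies and describes our construction of feasible points. Section~\ref{sec:applications} applies it to extractors and condensers and states the matching certificates. The analysis of the construction is in Appendix~\ref{app:lower}, and the certificates are verified in Appendix~\ref{app:upper}.

\section{Semidefinite Hierarchies}\label{sec:hierarchies}

\subsection{Setup}

The constraints of~\eqref{eq:program} say that the elements of
\begin{align}
\mathcal F:=\Big\{1,\ z_x,\ 2^{-k}-z_x,\ \pm\Big(\sum_xz_x-1\Big),\ y_{s,j},\ 1-y_{s,j}\Big\}
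\end{align}
are non-negative. Consider real non-commutative polynomials in the symbols $z_x,y_{s,j}$, with the involution $*$ that reverses words. A feasible point of level $\ell=2w+1$ of the BFS hierarchy is a symmetric positive semidefinite bilinear form $\omega$ on polynomials of degree at most $\ell$ such that $\omega(1,1)=1$ and
\begin{align}\label{eq:localizing}
\sum_{i,i'}\omega\big(a_i^*fa_{i'},\,b_i^*\hat fb_{i'}\big)\geq0\qquad\text{for all }f,\hat f\in\mathcal F\text{ and }\deg a_i,\deg b_i\leq w\,.
\end{align}
The value of this level is
\begin{align}\label{eq:sdp}
\Err^{\sdp_\ell}(\Ext,k):=\sup_\omega\ \sum_x\omega\Big(z_x,\ \E_s\big[y_{s,f_s(x)}-\E_jy_{s,j}\big]\Big)\,,
\end{align}
where $\E_s$ and $\E_j$ are uniform averages. Complex moment matrices are allowed in~\cite{BFS16}, but taking real parts preserves feasibility and the value. Even levels lie between the adjacent odd ones, so we only work with odd levels. We use from~\cite{BFS16} that the values are non-increasing in $\ell$ and that
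\begin{align}\label{eq:relaxation}
\Err(\Ext,k)\leq\Err^*(\Ext,k)\leq\Err^{\sdp_\ell}(\Ext,k)\,.
\end{align}

\subsection{Relations between Hierarchies}

The maximum in~\eqref{eq:program} is attained at $z=2^{-k}\xi$ with Boolean $\xi$ and $y$. A \emph{pseudo-expectation of degree $2R$} is a linear functional $\pE$ on polynomials of degree at most $2R$ in commuting variables $\xi_x,y_{s,j}$ with the following properties. It satisfies $\pE[1]=1$ and $\pE[P^2]\geq0$ for $\deg P\leq R$, and it vanishes on the multiples of
\begin{align}\label{eq:boolean}
\xi_x^2-\xi_x,\qquad y_{s,j}^2-y_{s,j},\qquad\sum_x\xi_x-2^k\,.
\end{align}
Let $\Err^{\sos_R}(\Ext,k)$ be the largest value that such a functional assigns to the objective of~\eqref{eq:program} at $z=2^{-k}\xi$.

\begin{proposition}\label{prop:compare}
For odd $\ell$ we have $\Err^{\sos_{\ell+1}}(\Ext,k)\leq\Err^{\sdp_\ell}(\Ext,k)$.
\end{proposition}

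\begin{proof}
Put $\omega(a,b):=\pE[ab]$, letting all variables commute. This form is normalized and positive semidefinite, and it has the same objective value. The sum in~\eqref{eq:localizing} equals $\pE[f\hat fP^2]$ with $P=\sum_ia_ib_i$ of degree at most $\ell-1$. Modulo~\eqref{eq:boolean}, each element of $\mathcal F$ is a non-negative multiple of its own square. Hence the sum is a non-negative multiple of $\pE[(f\hat fP)^2]\geq0$.
\end{proof}

\subsection{Generating Lower Bounds}\label{sec:construction}

Our construction works for general set systems. Fix integers $R,D\geq1$ and $0<\eta\leq1/2$, and set
\begin{align}\label{eq:parameters}
G:=128R^2,\qquad b:=GD/\eta,\qquad H:=b^{30},\qquad\tau:=16R\,.
\end{align}

\begin{proposition}\label{prop:general}
Let $(\Gamma(x))_{x\in X}$ be subsets of a finite set $V$, each of size at most $D$. Suppose that $X$ is partitioned into blocks $X_1,\dots,X_K$ of common size $B\geq H^{170R}$, and that the sets within each block are pairwise disjoint. Then, on a finite probability space, there are independent Bernoulli$(\eta)$ variables $(y_v)_{v\in V}$ and real random variables $(\pi_x)_{x\in X}$ such that:
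\begin{enumerate}
\item[(i)] $\sum_{x\in X_c}\pi_x=1$ for every $c\in[K]$;
\item[(ii)] $\E[\pi_x(1-y_v)]\leq6\eta/B$ whenever $v\in\Gamma(x)$;
\item[(iii)] $\E[\pi_{x_1}\cdots\pi_{x_t}P(\pi,y)^2]\geq0$ for all $0\leq t\leq R$, all $x_1,\dots,x_t\in X$ and all real polynomials $P$ of degree at most $R$.
\end{enumerate}
\end{proposition}

If the $\pi_x$ were non-negative, they would select one set from each block so that the selected sets lie mostly inside a random set of density $\eta$. They can in fact be negative, but by (iii) low-degree squares do not detect this. Nothing is assumed about $K$ or about intersections between different blocks.

We call the elements of $V$ \emph{sites}. Independently at each site, draw $y_v$ from Bernoulli$(\eta)$. Independently of $y_v$, declare the site a \emph{spike} with probability $q:=H^{-4}$. At a spike, draw $u_v$ uniformly from $\{H^3,2H^3,\dots,GH^3\}$. Otherwise put $u_v:=y_v$. Define
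\begin{align}
\chi_v:=\frac{u_v}{\eta}-1,\qquad\varphi_v:=\frac{u_v(u_v-1)}{DG^2H^2}\,,
\end{align}
and write $\chi_S$ and $\varphi_S$ for the products over $v\in S$. Let
\begin{align}\label{eq:zeta}
L_x:=\sum_{S\subseteq\Gamma(x),\,|S|\leq\tau}\chi_S,\qquad
W_x:=\eta\sum_{S\subseteq\Gamma(x),\,|S|\leq\tau}\varphi_S,\qquad
\zeta_x:=L_x+W_x\,.
\end{align}
Finally, we normalize within each block. For $x\in X_c$, set
\begin{align}\label{eq:pi}
\mu_c:=\frac1B\sum_{x'\in X_c}\E\zeta_{x'},\qquad
F_c:=\frac1B\sum_{x'\in X_c}\zeta_{x'}-\mu_c,\qquad
\pi_x:=\frac{\zeta_x-F_c}{B\mu_c}\,.
\end{align}

Without spikes, $L_x$ is the truncation of the likelihood ratio of the event that $y=1$ on $\Gamma(x)$. It is therefore non-negative against low-degree squares in $y$. The difficulty is that $P$ also depends on the other $\pi_{x'}$, which have high degree in $y$. In our construction this dependence passes through $u$, with low degree in each single $u_v$. A polynomial that changes noticeably between $u_v=0$ and $u_v=1$ must be very large at a spike, and then its square makes a large positive contribution against $W_x$. The proof of Proposition~\ref{prop:general} is in Appendix~\ref{app:lower}.

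\section{Applications}\label{sec:applications}

\subsection{Randomness Extractors}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every family $\Ext$, every $\ell\geq1$ and $0<\eps\leq1/2$. If
\begin{align}\label{eq:hypothesis}
\min\{m,n-k\}\geq C\ell\big(d+\log(\ell/\eps)\big)\,,
\end{align}
then $\Err^{\sos_\ell}(\Ext,k)\geq1-\eps$ and $\Err^{\sdp_\ell}(\Ext,k)\geq1-\eps$.
\end{theorem}

\begin{proof}
By monotonicity and Proposition~\ref{prop:compare}, it suffices to show $\Err^{\sos_R}(\Ext,k)\geq1-\eps$ for $R:=\ell+2$. Put $\eta:=\eps/8$, $K:=2^k$ and $B:=\lceil H^{170R}\rceil$. Since $\log B=O(R(d+\log(R/\eta)))$, condition~\eqref{eq:hypothesis} with $C$ large gives
\begin{align}\label{eq:room}
B\leq2^{n-k-1}\qquad\text{and}\qquad B\leq\eta2^m/(2D)\,.
\end{align}

\emph{Blocks.} Call $(s,j)$ heavy if $|f_s^{-1}(j)|>2^{n-m}/\eta$. At most an $\eta$ fraction of all pairs are heavy. Let $V$ be the set of the other pairs, and let $\Gamma(x):=\{(s,f_s(x)):s\in[D]\}\cap V$. Each $\Gamma(x)$ meets $\Gamma(x')$ for at most $D2^{n-m}/\eta$ strings $x'$.

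We fill $K$ blocks of size $B$ greedily. At each step, fewer than $KB\leq2^{n-1}$ strings have been used. At most $BD2^{n-m}/\eta\leq2^{n-1}$ strings have a set that meets one in the current block. So a further string is always available, and Proposition~\ref{prop:general} applies. We extend its variables $y_v$ by setting $y_{s,j}:=1$ on heavy pairs.

\emph{Pseudo-expectation.} For $\mathbf x\in X_1\times\dots\times X_K$, let $\xi^{\mathbf x}$ be the indicator vector of $\{x_1,\dots,x_K\}$. Define
\begin{align}
\pE[P]:=\E\Big[\sum_{\mathbf x}\pi_{x_1}\cdots\pi_{x_K}P(\xi^{\mathbf x},y)\Big]\,.
\end{align}
By (i) we have $\pE[1]=1$, and the polynomials~\eqref{eq:boolean} vanish at every $(\xi^{\mathbf x},y)$.

To check positivity, fix $(\pi,y)$ and let $\mathsf E_c$ average a function of $\mathbf x$ over $x_c$ with the signed weights $\pi_{x_c}$. By (i), the $\mathsf E_c$ are commuting projections, and they are symmetric for the bilinear form with weights $\pi_{x_1}\cdots\pi_{x_K}$. Therefore the components
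\begin{align}
P_S:=\prod_{c\in S}(1-\mathsf E_c)\prod_{c\notin S}\mathsf E_c\,P,\qquad S\subseteq[K],
\end{align}
sum to $P$ and are pairwise orthogonal for this form. Moreover, $P_S$ depends only on $\mathbf x_S=(x_c)_{c\in S}$.

Let $\deg P\leq R$. On the points $\xi^{\mathbf x}$, each monomial of $P$ vanishes or reduces to one with at most one variable $\xi_x$ per block. On such a monomial, $\mathsf E_c$ replaces the variable $\xi_x$ of block $c$, if there is one, by $\pi_x$. Hence $P_S=0$ for $|S|>R$, and $P_S(\mathbf x_S)$ is a polynomial of degree at most $R$ in $(\pi,y)$. By (iii),
\begin{align}
\pE[P^2]=\sum_{|S|\leq R}\sum_{\mathbf x_S}\E\Big[\prod_{c\in S}\pi_{x_c}\cdot P_S(\mathbf x_S)^2\Big]\geq0\,.
\end{align}

\emph{Value.} By (ii), $\pE[\xi_x(1-y_{s,f_s(x)})]\leq6\eta/B$ for the $KB$ strings in the blocks, and it vanishes for the other strings. The mean of $\E_s\E_jy_{s,j}$ is at most $2\eta$. The objective value is therefore at least $1-6\eta-2\eta=1-\eps$.
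\end{proof}

\begin{remark}
The theorem bounds the level of relaxations of~\eqref{eq:program}. It does not bound the running time of arbitrary algorithms, and it does not cover formulations with further constraints. For example, take $n=mD$ and let $f_s(x)=x_s$ be the $s$-th block of $x$. Add the disperser constraints $\xi_x(1-y_{s,x_s})=0$ and $\E_jy_{s,j}=1/2$. If $a_s$ is the average of $\xi_x$ over $x_{s+1},\dots,x_D$, then $a_{s-1}=\E_{x_s}[a_sy_{s,x_s}]$. Cauchy--Schwarz gives $a_{s-1}^2\leq\frac12\E_{x_s}a_s^2$, and iterating proves $2^{k-n}\leq2^{-D}$ in degree four.
\end{remark}

\subsection{Matching Certificates}

We now show that levels slightly above the lower bound do certify short seeds, even against quantum adversaries.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $0<\eps\leq1/2$, and let $n,k,m,h$ be positive integers with $h\geq\log(6n/\eps)$ and $C(m+h)\leq k\leq n$. Then there is a polynomial-time computable family $\Ext$ with $\Err^{\sdp_\ell}(\Ext,k)\leq\eps$, where
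\begin{align}
d=O\big(h\log^2(n/h)\big)\qquad\text{and}\qquad\ell=O\Big(1+\frac{\min\{m,n-k\}}{h}\Big)\,.
\end{align}
\end{theorem}

For $h\leq\min\{m,n-k\}$, the product $\ell d$ exceeds $\min\{m,n-k\}$ by at most a factor $O(\log^2(n/h))$.

The extractor itself is assembled from known parts. It is the multilinear version~\cite{RRV02} of Trevisan's construction~\cite{Tre01}, combined for high min-entropy with an expander step as in~\cite{GW97,RVW00}. Quantum security of Trevisan's construction is due to De, Portmann, Vidick and Renner~\cite{DPVR12}. Cheng and Wu~\cite{CW26} treat the multilinear version and the expander step. Our contribution is the bound on the level. The proof is in Appendix~\ref{app:upper}.

In one regime the logarithmic loss disappears. The certificate is the moment bound of Bellare and Rompel~\cite{BR94}, carried out inside the hierarchy.

\begin{proposition}\label{prop:rs}
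Let $r\geq2$ be even, $n=rm$ and $d\leq m$. Identify $x$ with a polynomial of degree less than $r$ over $\mathbb F_{2^m}$, and let $f_s(x)$ be its value at the $s$-th of $D$ distinct points. If $n-k\leq\frac r2\big(d-\log(18r/\eps^2)\big)$, then $\Err^{\sdp_{2r+1}}(\Ext,k)\leq\eps$.
\end{proposition}

Taking $d\geq2\log(18r/\eps^2)$, $m=rd$ and $n-k=\lfloor rd/4\rfloor$ shows that, for these parameters, condition~\eqref{eq:hypothesis} is optimal up to the value of $C$.

\begin{corollary}\label{cor:gap}
There are constants $c,c',\ell_0>0$ such that the following holds for large even $n$, with $k=n/2$ and $m=\lfloor cn\rfloor$.
\begin{enumerate}
\item For $\ell_0\leq\ell\leq c'n/\log n$, the least seed length of a family with $\Err^{\sdp_\ell}\leq1/4$ lies between $\Omega(n/\ell)$ and $O(n\log^2(\ell)/\ell)$.
\item For every fixed $\ell$, there are explicit families with $\Err^*\leq2^{-\Omega(n)}$ and $\Err^{\sdp_\ell}\geq1-2^{-\Omega(n)}$. The implied constants depend on $\ell$.
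\item There are explicit families with $\Err^*\leq1/n$ and $\Err^{\sdp_\ell}\geq1-1/n$ for some $\ell=\Omega(n/\log^3n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), apply Theorem~\ref{thm:main} with $\eps=1/2$, and Theorem~\ref{thm:upper} with $\eps=1/4$ and $h$ a large constant multiple of $n/\ell$.

For (2), apply Theorem~\ref{thm:upper} with $h=\lceil\delta n\rceil$ and $\eps=6n2^{-h}$. Then $\Err^*\leq\eps$ by~\eqref{eq:relaxation}, and $d=O(n\delta\log^2(1/\delta))$. So~\eqref{eq:hypothesis} holds if $\delta>0$ is small enough in terms of $\ell$. For (3), argue in the same way with $\eps=1/n$ and $h=\lceil\log(6n^2)\rceil$, which gives $d=O(\log^3n)$.
\end{proof}

Cheng and Wu~\cite[Theorem 1.8]{CW26} give explicit strong quantum-proof extractors for $k=n/2$ with $m=\Omega(n)$, error $1/n$ and $d=O(\log n)$. Applied to these, Theorem~\ref{thm:main} raises the level in (3) to $\Omega(n/\log n)$ for finite-dimensional side information. We do not know whether the factor $\log^2(n/h)$ in Theorem~\ref{thm:upper} can be removed in general.

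\subsection{Randomness Condensers}

For $k'\leq m$, replace $2^{-m}$ by $2^{-k'}$ in~\eqref{eq:program}. The value is then the worst-case distance, averaged over the seed, of the output from a distribution of min-entropy $k'$. Applying the hierarchy to condensers was proposed in~\cite{BFS16}.

\begin{corollary}
There is an absolute constant $C$ such that, for every family $\Ext$, level $\ell$ of both hierarchies for the condenser program has value at least $1-\eps$ provided that
\begin{align}
\min\{k',n-k\}\geq C\ell\big(d+m-k'+\log(\ell/\eps)\big)\,.
\end{align}
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with $\eta:=\eps2^{k'-m}/8$. The hypothesis gives~\eqref{eq:room}, and the value is at least $1-6\eta-2^{m-k'}\cdot2\eta\geq1-\eps$.
\end{proof}

\appendix

\section{Missing Proofs for the Lower Bound}\label{app:lower}

We prove Proposition~\ref{prop:general}, without optimizing constants. From~\eqref{eq:parameters} we have $b\geq256$, $G/\eta\leq b$, $2DG\leq b$ and $RD/\eta\leq b/128$. Put $\lambda:=b^4/H$.

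\subsection{Estimates at One Site}

We drop the index $v$ and split $\chi=\chi^0+\chi^1$, where $\chi^1$ equals $\chi$ at a spike and $0$ otherwise. Away from a spike $\varphi=0$. At a spike, $H^4/b^2\leq\varphi\leq H^4/D$ and $0\leq\chi\leq bH^3$. Since $\E\chi^0=0$, we obtain
\begin{align}\label{eq:site}
\begin{gathered}
-1\leq\chi^0\leq1/\eta,\qquad0\leq\chi^1\leq\lambda\varphi,\qquad\chi^0\chi^1=\chi^0\varphi=0,\\
0\leq\E\chi\leq b/H,\qquad\E\varphi\leq1/D\,.
\end{gathered}
\end{align}
Let $\mathcal P$ be the space of real polynomials $p(y,u)$ of degree at most $1$ in $y$ and at most $4R$ in $u$. For integers $e\geq0$ it carries the Hilbert norms $\|p\|_e^2:=\E[\varphi^ep^2]$. A direct calculation gives $\E[\chi^0pp']=\gamma(p,p')+\gamma'(p,p')$ with
\begin{align}
\gamma(p,p')&:=(1-q)(1-\eta)\big[(pp')(1,0)-(pp')(0,0)\big]\,,\\
\gamma'(p,p')&:=(1-q)(1-\eta)\big[(pp')(1,1)-(pp')(1,0)\big]\,.
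\end{align}
Thus $\gamma$ is a difference in $y$, and $\gamma'$ is a difference in $u$.

\begin{lemma}\label{lem:site}
\begin{enumerate}
\item[(a)] For $e\geq2$ and $p\in\mathcal P$ we have $\|p\|_0^2\leq(b^3/H^2)^e\|p\|_e^2$.
\item[(b)] With respect to either $\|\cdot\|_0$ or $\|\cdot\|_1$, the bilinear forms $\gamma$ and $\gamma'$ have norms at most $H\lambda$ and $\lambda$, respectively.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\|p\|_*^2:=\E[p^2\mid\text{spike}]$. Given a spike, every possible value of $(y,u)$ has probability at least $\eta/G\geq1/b$. So $|p|\leq\sqrt b\,\|p\|_*$ at these points.

Fix $y\in\{0,1\}$ and let $M$ be the maximum of $|p(y,\cdot)|$ on $[0,GH^3]$. Markov's inequality says that a polynomial of degree $\rho$ bounded by $M$ on an interval of length $\Lambda$ has derivative at most $2\rho^2M/\Lambda$ in absolute value there. In our case $|\partial_up|\leq M/(4H^3)$. Every point of the interval is within $H^3$ of a spike value, so $M\leq\sqrt b\,\|p\|_*+M/4$. Hence, for $y,u\in\{0,1\}$,
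\begin{align}\label{eq:markov}
|p(y,u)|\leq\tfrac43\sqrt b\,\|p\|_*,\qquad|p(1,1)-p(1,0)|\leq\frac{\sqrt b}{3H^3}\|p\|_*\,.
\end{align}
In particular, $\|p\|_0^2\leq2b\|p\|_*^2$. The lower bound on $\varphi$ at a spike gives
\begin{align}\label{eq:star}
\|p\|_*^2\leq H^4(b^2/H^4)^e\|p\|_e^2\qquad(e\geq0)\,.
\end{align}
For $e\geq2$ we have $2b\leq b^e$ and $4-4e\leq-2e$, which proves (a).

For $e\in\{0,1\}$ we claim that
\begin{align}
|p(1,1)-p(1,0)|\leq\frac{b^{3/2}}{H}\|p\|_e,\qquad|p(0,0)|,|p(1,0)|,|p(1,1)|\leq2b^{3/2}\|p\|_e\,.
\end{align}
The first bound follows from~\eqref{eq:markov} and~\eqref{eq:star}, as does the second for $e=1$. For $e=0$, the points $(0,0)$ and $(1,1)$ each have probability at least $1/b$, and the first bound then handles $(1,0)$. The norms of $\gamma$ and $\gamma'$ are therefore at most $8b^3\leq H\lambda$ and $4b^3/H\leq\lambda$.
\end{proof}

\subsection{Positivity of Products}

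Call a real polynomial in the variables $(y_v,u_v)_{v\in V}$ \emph{admissible} if it is multilinear in $y$, has total degree at most $R$ in $y$, and has degree at most $4R$ in each $u_v$. Admissible polynomials lie in $\mathcal P^{\otimes V}$. We repeatedly use that the norm of a tensor product of bilinear forms on Hilbert spaces is the product of their norms.

Fix $x_1,\dots,x_t$ with $t\leq R$, allowing repetitions. The set of \emph{incidences} is
\begin{align}
\cI:=\{(i,v):i\in[t],\ v\in\Gamma(x_i)\},\qquad|\cI|\leq RD\,.
\end{align}
For $U\subseteq\cI$ write $\varphi_U:=\prod_{(i,v)\in U}\varphi_v$, and define $\chi^0_U$ and $\chi^1_U$ likewise. Call $U$ \emph{capped} if it contains at most $\tau$ incidences for each $i$. Set
\begin{align}
\|p\|_U^2:=\E[\varphi_Up^2],\qquad\|p\|_W^2:=\sum_{U\text{ capped}}\|p\|_U^2\,.
\end{align}

\begin{lemma}\label{lem:term}
Let $U\subseteq\cI$ be the disjoint union of $U_0,U_1,U_2$, and let $s:=|U_0|+|U_1|$. For admissible $p,p'$,
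\begin{align}
\big|\E[\chi^0_{U_0}\chi^1_{U_1}\varphi_{U_2}\,pp']\big|\leq H^{2R}(2\lambda)^s\|p\|_U\|p'\|_U\,.
\end{align}
\end{lemma}

\begin{proof}
If a site occurs in both $U_0$ and $U_1\cup U_2$, the expectation vanishes by~\eqref{eq:site}. Otherwise it is a tensor product of forms on $\mathcal P$. At a site that occurs $e$ times in $U$ we use the norm $\|\cdot\|_e$. There are three cases.
\begin{itemize}
\item The site does not occur in $U_0$, and occurs $e'\geq0$ times in $U_1$. Its form has norm at most $\lambda^{e'}$, because $0\leq\chi^1\leq\lambda\varphi$.
\item The site occurs $e\geq2$ times in $U_0$. By $|\chi^0|\leq b$ and Lemma~\ref{lem:site}(a), its form has norm at most $(b^4/H^2)^e\leq\lambda^e$.
\item The site occurs once in $U_0$. Its form is $\gamma+\gamma'$.
\end{itemize}
Expanding the sums $\gamma+\gamma'$ gives at most $2^s$ terms. Each monomial of $pp'$ contains at most $2R$ of the variables $y_v$, so a term with more than $2R$ factors $\gamma$ vanishes. By Lemma~\ref{lem:site}(b), every other term has norm at most $H^{2R}\lambda^s$.
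\end{proof}

Lemma~\ref{lem:term} controls the terms with many incidences. The next lemma treats the sum of the terms with few incidences.

\begin{lemma}\label{lem:truncated}
For $\cJ\subseteq\cI$ let $T_\cJ:=\sum_{U\subseteq\cJ,\,|U|\leq8R}\chi^0_U$. There is a set $U_3\subseteq\cJ$ with $|U_3|\leq8R$ such that, for all admissible $p$,
\begin{align}
\E[T_\cJ\,p^2]\geq-H^{-R}\,\E[\varphi_{U_3}p^2]\,.
\end{align}
\end{lemma}

\begin{proof}
Call an incidence of $\cJ$ \emph{shared} if its site occurs more than once in $\cJ$, and \emph{private} otherwise.

Suppose first that at most $4R$ incidences are shared, and take $U_3=\emptyset$. The product $\prod_{(i,v)\in\cJ}(1+\chi^0_v)$ is non-negative. It differs from $T_\cJ$ by the terms $\chi^0_U$ with $|U|>8R$. Such a set $U$ consists of a set $U'$ of shared incidences and $s>4R$ private ones. Argue as in Lemma~\ref{lem:term}, now with the norm $\|\cdot\|_0$ at every site and the bound $|\chi^0|\leq b$ on $U'$. This gives
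\begin{align}
|\E[\chi^0_Up^2]|\leq b^{|U'|}H^{2R}(2\lambda)^s\,\E[p^2]\,.
\end{align}
There are at most $b^s$ sets of $s$ private incidences. The total of these terms is therefore at most $\E[p^2]$ times
\begin{align}
(1+b)^{4R}H^{2R}\sum_{s>4R}(2b\lambda)^s\leq(1+b)^{4R}H^{2R}(2b^5/H)^{4R}\leq b^{28R}H^{-2R}\leq H^{-R}\,.
\end{align}

Now suppose that more than $4R$ incidences are shared. Choose $U_3\subseteq\cJ$ of size $4R$ or $4R+1$ such that every site occurring in $U_3$ occurs there at least twice. To find it, add the shared incidences site by site, taking from the last site only as many as needed but at least two. Lemma~\ref{lem:site}(a) gives $\E[p^2]\leq(b^3/H^2)^{4R}\E[\varphi_{U_3}p^2]$. Since $|T_\cJ|\leq(1+RD/\eta)^{8R}\leq b^{8R}$, the claim follows from $b^{20R}H^{-8R}\leq H^{-R}$.
\end{proof}

\begin{lemma}\label{lem:product}
For admissible $p,p'$ we have
\begin{align}
\big|\E[\zeta_{x_1}\cdots\zeta_{x_t}\,pp']\big|&\leq H^{3R}\|p\|_W\|p'\|_W\,,\label{eq:product-upper}\\
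\E[\zeta_{x_1}\cdots\zeta_{x_t}\,p^2]&\geq\tfrac12\eta^R\|p\|_W^2\,.\label{eq:product-lower}
\end{align}
\end{lemma}

\begin{proof}
For $I\subseteq[t]$ let $\cI_I:=\{(i,v)\in\cI:i\in I\}$. Choosing $L_{x_i}$ for $i\in I$ and $W_{x_i}$ for $i\notin I$, we find
\begin{align}\label{eq:expansion}
\zeta_{x_1}\cdots\zeta_{x_t}=\sum_{I\subseteq[t]}\eta^{t-|I|}\sum_{U\text{ capped}}\ \sum_{U_0\sqcup U_1=U\cap\cI_I}\chi^0_{U_0}\chi^1_{U_1}\varphi_{U_2},\qquad U_2:=U\setminus\cI_I\,.
\end{align}
Fix $I$ and $U$, and let $s=|U\cap\cI_I|$. By Lemma~\ref{lem:term}, the contributions of the $2^s$ inner terms have total absolute value at most $H^{2R}(4\lambda)^s\|p\|_U\|p'\|_U$. We have $4\lambda\leq H^{-3/4}$. Summing over $U$ with Cauchy--Schwarz, and then over $I$, proves~\eqref{eq:product-upper}.

Now let $p'=p$. The terms with $I=\emptyset$ contribute $\eta^t\|p\|_W^2$. The terms with $|U_0|>8R$ or $|U_1|>8R$ have $s>8R$. By the same estimate, their total is at most $2^RH^{-4R}\|p\|_W^2$ in absolute value.

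For the remaining terms, fix $I\neq\emptyset$, $U_1$ and $U_2$. Let $Z$ be the set of sites that occur in $U_1\cup U_2$, and let $\cJ$ consist of the incidences of $\cI_I$ at sites outside $Z$. By~\eqref{eq:site}, only sets $U_0\subseteq\cJ$ contribute. Every such set of size at most $8R$ appears in~\eqref{eq:expansion}, because $|U_0|+|U_1|\leq\tau$. The sum over $U_0$ is thus $\chi^1_{U_1}\varphi_{U_2}T_\cJ$.

Condition on the sites in $Z$. This leaves $p$ admissible and fixes the non-negative factor $\chi^1_{U_1}\varphi_{U_2}$. Lemma~\ref{lem:truncated} and $\chi^1\leq\varphi$ give
\begin{align}
\E[\chi^1_{U_1}\varphi_{U_2}T_\cJ\,p^2]\geq-H^{-R}\|p\|^2_{U_1\cup U_2\cup U_3}\,.
\end{align}
The union on the right is disjoint, and it is capped since $|U_1\cup U_3|\leq\tau$. For fixed $I$, this union determines $U_2$ and leaves at most $2^\tau$ possibilities for $U_1$. Altogether,
\begin{align}
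\E[\zeta_{x_1}\cdots\zeta_{x_t}\,p^2]\geq\big(\eta^R-2^RH^{-4R}-2^{17R}H^{-R}\big)\|p\|_W^2\,,
\end{align}
which implies~\eqref{eq:product-lower}.
\end{proof}

\subsection{Normalization}

Say that a random variable has \emph{order} at most $\kappa$ if it is a sum of functions that each depend on at most $\kappa$ sites. The next lemma is the only place where disjointness within blocks is used.

\begin{lemma}\label{lem:fluctuation}
If $g$ and $F_cg$ have order at most $48R^2$, then $\|F_cg\|_{L^2}\leq H^{-4R}\|g\|_{L^2}$.
\end{lemma}

\begin{proof}
All norms in this proof are $L^2$ norms. Let $\bar\zeta_x:=\zeta_x-\E\zeta_x$. Then $|\bar\zeta_x|\leq4(1+DH^4)^\tau\leq H^{80R}$. Let $\mathsf A_x$ be the orthogonal projection that averages over the sites in $\Gamma(x)$, and put $\mathsf N_x:=1-\mathsf A_x$. Since $\mathsf A_x\bar\zeta_x=0$, we have for any $g'$
\begin{align}\label{eq:creation}
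|\langle g',\bar\zeta_xg\rangle|\leq H^{80R}\big(\|\mathsf N_xg'\|\,\|g\|+\|g'\|\,\|\mathsf N_xg\|\big)\,.
\end{align}
Let $g=\sum_{|S|\leq48R^2}g_S$ be the orthogonal Efron--Stein decomposition over the sites~\cite[Chapter 8]{OD14}. Then $\mathsf N_xg$ is the sum of the $g_S$ with $S\cap\Gamma(x)\neq\emptyset$. The sets in a block are disjoint, so $\sum_{x\in X_c}\|\mathsf N_xg\|^2\leq48R^2\|g\|^2$. The same holds for $g':=F_cg$. Averaging~\eqref{eq:creation} over $x\in X_c$ and applying Cauchy--Schwarz yields
\begin{align}
\|F_cg\|^2\leq14R\,H^{80R}B^{-1/2}\|F_cg\|\,\|g\|\,.
\end{align}
The claim follows from $B\geq H^{170R}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
By~\eqref{eq:site} we have $\E L_x\geq1$ and $0\leq\E W_x\leq\eta(1+1/D)^D\leq3\eta$. In particular $\mu_c\geq1$, so~\eqref{eq:pi} is well defined, and it gives (i).

For (ii), let $v\in\Gamma(x)$ and $\mu:=\E\chi$. Let $a_i$ be the sum of $\mu^{|S|}$ over all $S\subseteq\Gamma(x)\setminus\{v\}$ with $|S|\leq i$. Then $1\leq a_i\leq(1+b/H)^D\leq1+\eta$. Since $\E[(1-y_v)\chi_v]=-(1-\eta)(1-q-\mu)$, we get
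\begin{align}
\E[(1-y_v)L_x]=(1-\eta)\big(a_\tau-(1-q-\mu)a_{\tau-1}\big)\leq\eta+q+\mu\leq2\eta\,.
\end{align}
Also $\E[(1-y_v)W_x]\leq3\eta$, and Lemma~\ref{lem:fluctuation} with $g=1$ gives $\E|F_c|\leq\eta$. This proves (ii).

For (iii), let $c_i$ be the block of $x_i$, and let $p$ be $P(\pi,y)$, written as a polynomial in $(y,u)$ and made multilinear in $y$. Each $\pi_x$ and each $F_c$ is a polynomial in $u$ alone, of order at most $\tau$ and of degree at most two in each $u_v$. Hence the product of $p$ with at most $R$ factors $F_c$ is admissible and has order at most $2R\tau$. Multiplying it by $\sqrt{\varphi_U}$ for a capped $U$ gives order at most $3R\tau=48R^2$. Applying Lemma~\ref{lem:fluctuation} to each summand of $\|\cdot\|_W^2$, we obtain
\begin{align}\label{eq:small}
\Big\|\prod_{i\notin I}F_{c_i}\cdot p\Big\|_W\leq H^{-4R}\|p\|_W\qquad\text{for every }I\subsetneq[t]\,.
\end{align}
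Now expand $\prod_i(\zeta_{x_i}-F_{c_i})$. Use~\eqref{eq:product-lower} for the term without any factor $F_c$. For the other terms use~\eqref{eq:product-upper} for the subtuple $(x_i)_{i\in I}$, whose $W$-norm is at most that of the full tuple, and then~\eqref{eq:small}. This gives
\begin{align}
\E\Big[\prod_{i=1}^t(\zeta_{x_i}-F_{c_i})\cdot p^2\Big]\geq\big(\tfrac12\eta^R-2^RH^{-R}\big)\|p\|_W^2\geq0\,.
\end{align}
Dividing by $\prod_iB\mu_{c_i}>0$ proves (iii).
\end{proof}

\section{Certificates for Quantum-Proof Extractors}\label{app:upper}

\subsection{Inequalities within the Hierarchy}

Fix an even $r\geq2$ and a feasible point $\omega$ of level $2r+1$. For $f=\sum_xz_x-1$, condition~\eqref{eq:localizing} gives $\omega(f,f)=0$. As $\omega$ is positive semidefinite, $\omega(f,\cdot)=0$. Together with~\eqref{eq:localizing} for the bounds on $z_x$, this shows
\begin{align}\label{eq:source}
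0\leq\omega(z_x,z_{\hat x})\leq2^{-k}\omega(z_x,1),\qquad\sum_x\omega(z_x,1)=\sum_{x,\hat x}\omega(z_x,z_{\hat x})=1\,.
\end{align}
Call an affine form $T$ in the variables $y$ a \emph{contraction} if $|T|\leq1$ whenever all $y_{s,j}\in[0,1]$. Then $1\pm T$ are non-negative combinations of $1$, $y_{s,j}$ and $1-y_{s,j}$.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] If $\Pi$ is a product of at most $r$ contractions, then $\omega(\Pi,\Pi)\leq2$.
\item[(b)] For affine forms $g_x$ and $\theta>0$, we have $\sum_x\omega(z_x,g_x)\leq\theta+\theta^{1-r}\sum_x\omega(z_x,g_x^r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pad with ones to write $\Pi=T_1\cdots T_r$. We have
\begin{align}
1-\Pi^*\Pi&=\sum_i(T_{i+1}\cdots T_r)^*(1-T_i^2)(T_{i+1}\cdots T_r)\,,\\
1-T^2&=\tfrac12(1-T)(1+T)(1-T)+\tfrac12(1+T)(1-T)(1+T)\,.
\end{align}
So~\eqref{eq:localizing} gives $\omega(1,\Pi^*\Pi)\leq1$, and likewise $\omega(\Pi\Pi^*,1)\leq1$. Apply~\eqref{eq:localizing} once more with $f=\hat f=1$, $(a_1,b_1)=(\Pi^*,1)$ and $(a_2,b_2)=(-1,\Pi)$. This yields $\omega(\Pi,\Pi)+\omega(\Pi^*,\Pi^*)\leq2$. Both terms are non-negative, which proves (a).

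The univariate polynomial $\theta+\theta^{1-r}g^r-g$ is non-negative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $r/2$. Substitute $g=g_x$, apply~\eqref{eq:localizing} with $f=z_x$ and $\hat f=1$, and sum over $x$. This proves (b).
\end{proof}

The next lemma replaces the step in Trevisan's argument that conditions on an advice string.

\begin{lemma}\label{lem:advice}
Partition $\{0,1\}^n$ into at most $2^{n_1+A}$ classes, each of size at most $2^{n-n_1}$, and write $[x]$ for the class of $x$. Let $\sigma$ be uniform on a finite set, and let $\psi_x(\sigma)\in\{\pm1\}$ satisfy $|\E_\sigma\psi_x\psi_{\hat x}|\leq\theta^3$ for distinct $x,\hat x$ in the same class. Suppose that
\begin{align}\label{eq:advice}
\theta^r\leq2^{-A-\min\{n_1,n-k\}}\qquad\text{and}\qquad\theta^{2r}\geq2^{n_1+A-k}\,.
\end{align}
If $g_x=\E_\sigma[\psi_x(\sigma)T_{[x],\sigma}]$ with contractions $T_{[x],\sigma}$, then $\sum_x\omega(z_x,g_x)\leq3\theta$.
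\end{lemma}

\begin{proof}
For a class $a$ and independent $\sigma_1,\dots,\sigma_r$, put
\begin{align}
Z_a:=\sum_{x\in a}\psi_x(\sigma_1)\cdots\psi_x(\sigma_r)z_x,\qquad\Pi_a:=T_{a,\sigma_1}\cdots T_{a,\sigma_r}\,.
\end{align}
By~\eqref{eq:source},
\begin{align}
\sum_a\E\,\omega(Z_a,Z_a)=\sum_{[x]=[\hat x]}(\E_\sigma\psi_x\psi_{\hat x})^r\omega(z_x,z_{\hat x})\leq2^{-k}+\theta^{3r}\min\{1,2^{n-n_1-k}\}\,.
\end{align}
By~\eqref{eq:advice}, this is at most $2\theta^{2r}2^{-n_1-A}$. Cauchy--Schwarz and Lemma~\ref{lem:rules}(a) now give
\begin{align}
\sum_x\omega(z_x,g_x^r)=\sum_a\E\,\omega(Z_a,\Pi_a)\leq\big(2\theta^{2r}2^{-n_1-A}\big)^{1/2}\big(2\cdot2^{n_1+A}\big)^{1/2}=2\theta^r\,.
\end{align}
Lemma~\ref{lem:rules}(b) completes the proof.
\end{proof}

\subsection{Explicit Constructions}

We use two polynomial-time constructions.
\begin{itemize}
\item Weak designs~\cite[Lemma 15]{RRV02}: for all $\nu,J\geq1$ there are sets $S_1,\dots,S_J\subseteq[\nu^2]$ of size $\nu$ with $\sum_{i'<i}2^{|S_i\cap S_{i'}|}\leq3J$ for all $i$.
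\item Small-bias generators~\cite{AGHP92}: for all $m$ and $0<\beta<1/2$ there is a map $\mathrm{Gen}$ from $O(\log(m/\beta))$ bits to $m$ bits such that, on a uniform input, every non-trivial character of the output has mean at most $\beta$ in absolute value.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The extractor.} Split $x=(x',x'')$, where $x'$ has $n_1$ bits. We choose $n_1$, an integer $J$ and a map $\mathrm{out}(x',w)\in\{0,1\}^m$ on strings $w\in\{0,1\}^{Jh}$ as follows.
\begin{itemize}
\item If $m\leq n-k$, let $n_1:=0$ and $J:=\lceil m/h\rceil$, and let $\mathrm{out}(x',w)$ be the first $m$ bits of $w$.
\item If $m>n-k$, let $n_1:=m$ and $\mathrm{out}(x',w):=x'\oplus\mathrm{Gen}(w)$. Here $\mathrm{Gen}$ has bias $\beta:=(\eps/4)2^{-(n-k)/2}$, and its input is padded to the next multiple $Jh$ of $h$.
\end{itemize}
In both cases $Jh=O(\min\{m,n-k\}+h)$.

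Let $\mathbb F:=\mathbb F_{2^{7h}}$ and $\nu:=\lceil\log(n/h)\rceil$. Encode $x''$ injectively as the coefficients of a multilinear polynomial $p_x$ in $\nu$ variables over $\mathbb F$. The seed is $s=(\alpha,\vartheta)\in\mathbb F\times\mathbb F^{\nu^2}$, so $d=7h(\nu^2+1)$. Let $w_i(x,s)$ be the first $h$ coordinates of $\alpha\,p_x(\vartheta|_{S_i})$ in a fixed basis over $\mathbb F_2$, and set
\begin{align}
f_s(x):=\mathrm{out}\big(x',w_1(x,s),\dots,w_J(x,s)\big)\,.
\end{align}

\emph{The level.} Put $\theta:=2^{-2h}$ and $A:=21hJ$. Let $r$ be the least even integer with $2hr\geq A+\min\{n_1,n-k\}$. Then $r=O(1+\min\{m,n-k\}/h)$. If $C$ is large enough, the assumption $k\geq C(m+h)$ gives $k\geq n_1+A+4hr$. Hence~\eqref{eq:advice} holds, and $J\leq n$. We show that level $2r+1$ has value at most $\eps$.

Write $Y_{x',s}(w):=y_{s,\mathrm{out}(x',w)}$. The affine form paired with $z_x$ in~\eqref{eq:sdp} is the sum of
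\begin{align}
P_x:=\E_s\big[Y_{x',s}(w(x,s))-\E_wY_{x',s}(w)\big]\quad\text{and}\quad Q_{x'}:=\E_s\big[\E_wY_{x',s}(w)-\E_jy_{s,j}\big]\,.
\end{align}

\emph{The first part.} Revealing the blocks of $w$ in order, and expanding each increment in characters, gives
\begin{align}
Y_{x',s}(w)-\E_wY_{x',s}(w)=\sum_{i=1}^J\ \sum_{0\neq e\in\mathbb F_2^h}(-1)^{e\cdot w_i}\,T^{i,e}_{x',s}(w_{<i})\,,
\end{align}
where $T^{i,e}_{x',s}(w_{<i}):=\E_{w_{\geq i}}[(-1)^{e\cdot w_i}Y_{x',s}(w)]$ is a contraction.

Fix $i$, $e$ and the coordinates of $\vartheta$ outside $S_i$, and let $\sigma:=(\alpha,\vartheta|_{S_i})$. For $i'<i$, the value $p_x(\vartheta|_{S_{i'}})$ is now a multilinear polynomial in $|S_i\cap S_{i'}|$ variables. These polynomials are together described by at most $7h\cdot3J=A$ bits. Put two strings in the same class if they have the same $x'$ and the same such polynomials. There are at most $2^{n_1+A}$ classes, each of size at most $2^{n-n_1}$. The contraction $T^{i,e}_{x',s}(w_{<i}(x,s))$ depends only on $[x]$ and $\sigma$.

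Let $\psi_x(\sigma):=(-1)^{e\cdot w_i(x,s)}$. Distinct strings $x,\hat x$ in one class have $p_x\neq p_{\hat x}$. Averaging over $\alpha$ and applying the Schwartz--Zippel lemma gives
\begin{align}
\E_\sigma\psi_x\psi_{\hat x}=\Pr\big[p_x(\vartheta|_{S_i})=p_{\hat x}(\vartheta|_{S_i})\big]\leq\nu2^{-7h}\leq\theta^3\,.
\end{align}
So Lemma~\ref{lem:advice} applies. Average over the fixed coordinates and sum over $i$ and $e$ to obtain
\begin{align}
\sum_x\omega(z_x,P_x)\leq3J2^h\theta\leq3n2^{-h}\leq\eps/2\,.
\end{align}

\emph{The second part.} If $m\leq n-k$, then $Q_{x'}=0$. Otherwise, put $\bar y_j:=\E_sy_{s,j}$ and $Z_{x'}:=\sum_{x''}z_{(x',x'')}$. The family $(Q_{x'})$ is obtained from $(\bar y_j)$ by a convolution operator on $\mathbb F_2^m$ of norm at most $\beta$. Since $\omega$ is positive semidefinite, Lemma~\ref{lem:rules}(a) and~\eqref{eq:source} give
\begin{align}
\sum_{x'}\omega(Q_{x'},Q_{x'})\leq\beta^2\sum_j\omega(\bar y_j,\bar y_j)\leq2\beta^22^m,\qquad\sum_{x'}\omega(Z_{x'},Z_{x'})\leq2^{n-m-k}\,.
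\end{align}
By Cauchy--Schwarz, $\sum_{x'}\omega(Z_{x'},Q_{x'})\leq\sqrt2\,\beta\,2^{(n-k)/2}\leq\eps/2$. The two parts add up to at most $\eps$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rs}]
Let $T_{s,x}:=y_{s,f_s(x)}-\E_jy_{s,j}$, which is a contraction, and let $g_x:=\E_sT_{s,x}$. Condition~\eqref{eq:localizing} with $f=2^{-k}-z_x$ gives
\begin{align}
\sum_x\omega(z_x,g_x^r)\leq2^{n-k}\,\E_{s_1,\dots,s_r}\,\omega\big(1,\E_x[T_{s_1,x}\cdots T_{s_r,x}]\big)\,.
\end{align}
For uniform $x$, the values $f_s(x)$ are uniform and $r$-wise independent. So the inner average is the zero polynomial whenever some seed occurs exactly once. Every other tuple has at most $r/2$ distinct entries, and hence at least $r/2$ positions that repeat an earlier entry. Such tuples form a fraction at most $\binom r{r/2}(r/2D)^{r/2}\leq(2r/D)^{r/2}$. Each contributes at most $2$, by Cauchy--Schwarz and Lemma~\ref{lem:rules}(a). With $\theta:=\eps/3$, Lemma~\ref{lem:rules}(b) bounds the objective by
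\begin{align}
\theta+2\theta\cdot2^{n-k}\Big(\frac{18r}{D\eps^2}\Big)^{r/2}\leq3\theta=\eps\,.
\end{align}
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGHP92} N.~Alon, O.~Goldreich, J.~H{\aa}stad and R.~Peralta. Simple constructions of almost $k$-wise independent random variables. \emph{Random Structures Algorithms} 3 (1992).

\bibitem{BHKKMP19} B.~Barak, S.~Hopkins, J.~Kelner, P.~Kothari, A.~Moitra and A.~Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{SIAM J. Comput.} 48 (2019).

\bibitem{BR94} M.~Bellare and J.~Rompel. Randomness-efficient oblivious sampling. \emph{FOCS} 1994.

\bibitem{BFS15} M.~Berta, O.~Fawzi and V.~B.~Scholz. Semidefinite programs for randomness extractors. \emph{TQC} 2015.

\bibitem{BFS16} M.~Berta, O.~Fawzi and V.~B.~Scholz. Quantum bilinear optimization. \emph{SIAM J. Optim.} 26 (2016).

\bibitem{BFSS14} M.~Berta, O.~Fawzi, V.~B.~Scholz and O.~Szehr. Variations on classical and quantum extractors. \emph{ISIT} 2014.

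\bibitem{Chen16} X.~Chen. Integrality gaps and approximation algorithms for dispersers and bipartite expanders. \emph{SODA} 2016. arXiv:1510.05137.

\bibitem{CW26} K.~Cheng and R.~Wu. Matrix samplers and quantum-proof extractors: their correspondence and almost-optimal constructions. arXiv:2610.37122 (2026).

\bibitem{DPVR12} A.~De, C.~Portmann, T.~Vidick and R.~Renner. Trevisan's extractor in the presence of quantum side information. \emph{SIAM J. Comput.} 41 (2012).

\bibitem{DFHT21} I.~Dinur, Y.~Filmus, P.~Harsha and M.~Tulsiani. Explicit SoS lower bounds from high-dimensional expanders. \emph{ITCS} 2021.

\bibitem{GW97} O.~Goldreich and A.~Wigderson. Tiny families of functions with random properties: a quality-size trade-off for hashing. \emph{Random Structures Algorithms} 11 (1997).

\bibitem{HL22} M.~Hopkins and T.-C.~Lin. Explicit lower bounds against $\Omega(n)$-rounds of sum-of-squares. \emph{FOCS} 2022.

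\bibitem{KMOW17} P.~Kothari, R.~Mori, R.~O'Donnell and D.~Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC} 2017.

\bibitem{Las01} J.~B.~Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11 (2001).

\bibitem{MRX20} S.~Mohanty, P.~Raghavendra and J.~Xu. Lifting sum-of-squares lower bounds: degree-2 to degree-4. \emph{STOC} 2020.

\bibitem{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{Par03} P.~A.~Parrilo. Semidefinite programming relaxations for semialgebraic problems. \emph{Math. Program.} 96 (2003).

\bibitem{RRV02} R.~Raz, O.~Reingold and S.~Vadhan. Extracting all the randomness and reducing the error in Trevisan's extractors. \emph{J. Comput. System Sci.} 65 (2002).

\bibitem{RVW00} O.~Reingold, S.~Vadhan and A.~Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders and extractors. \emph{FOCS} 2000.

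\bibitem{Tre01} L.~Trevisan. Extractors and pseudorandom generators. \emph{J. ACM} 48 (2001).

\bibitem{WZ99} A.~Wigderson and D.~Zuckerman. Expanders that beat the eigenvalue bound: explicit construction and applications. \emph{Combinatorica} 19 (1999).

\end{thebibliography}

\end{document}
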